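# Optimal Hiring and Retention Policies When Workers Choose When to Quit

Claude

*Autonomous unpublished manuscript*

The Gittins-index solution of the hiring and retention problem assumes that quitting does not respond to the employer's policy. We remove this assumption. Workers receive private outside offers and weigh them against the pay and job security to which the employer commits. We show that a policy is optimal if and only if it employs the workers with the smallest indices and sets pay and promises by two single-worker rules. The index depends on one additional number per worker. An optimal policy exists that never recalls a former employee. These results hold when workers discount as the employer does, and also when they are less patient and a firing costs no more than a quit. For every other combination of discount factors and turnover costs, the no-recall property can fail. With arbitrary private information and hidden actions, it is guaranteed exactly when the discount factors agree.

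## 1. Introduction

A worker who expects to be dismissed has little reason to refuse another job. Strict screening can therefore drive away employees whom a firm would have kept, while a promise of pay or security can retain them.

Arlotto, Chick and Gans (2014), henceforth ACG, study an employer ("she") who hires from an infinite pool, where each worker ("he") has unknown ability and learns on the job. Their main theorem says that the optimal selections are those of minimal Gittins index and that an optimal policy exists. It follows that dismissed workers need never be recalled. The theorem requires quitting probabilities to be independent of the policy. ACG call this assumption restrictive, and they leave open the stochastic game that arises without it.

We formulate that game in Section 3, for an employer who can commit. In Section 4 we:

- characterize all optimal policies through an index of the worker's state and a scalar weight on his payoff, for any number of positions;
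- prove that an optimal policy exists, and that it needs neither recalls nor comparisons between coworkers;
- determine exactly the discount factors and turnover costs for which the no-recall property holds in every instance.

With exogenous quitting the weights vanish and the characterization becomes that of ACG, without their compactness and continuity assumptions. Section 5 treats private ability and hidden effort.

## 2. Literature review

Banks and Sundaram (1992) prove index theorems for denumerably many arms, and Bergemann and Välimäki (2001) allow several simultaneous choices from a stationary pool. ACG add learning curves, turnover and switching costs. The arms in these models are not strategic. Our accounting of costs follows the retirement option of Whittle (1980) and the charges of Weber (1992).

Several papers let workers respond to the firm. Banks and Sundaram (1998) and Camargo and Pastorino (2016) study the retention of finitely lived agents who choose effort. Kwon and Yoo (2017) analyze a stopping game in which the firm may fire and the employee may leave. Zhang and Zhu (2022) characterize the value of a principal who replaces agents as they quit. The closest index theorem we know is that of Durandard (2023), who delegates one task among finitely many workers motivated by a promotion. Types there are public and one-dimensional, and leaving enters as a participation constraint. We require an infinite pool, but allow private offers, general states, turnover costs and several positions.

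Our single-worker tools come from dynamic contracting: promised values (Spear and Srivastava 1987), iteration on payoff sets (Abreu et al. 1990), and welfare weights as state variables (Marcet and Marimon 2019). The weight update (7) is a version of the retention first-order condition of Burdett and Coles (2003) and Balke and Lamadon (2022). Our contribution is to show that these objects solve the full multi-worker problem, in which suspension and recall are allowed, and to find where this stops being true. The question is a real one, since suspension is optimal in the moral hazard models of Grochulski and Zhang (2023) and Cao et al. (2024).

## 3. The Hiring and Retention Problem with Strategic Workers

The employer fills $D$ positions from a countably infinite pool. Each worker has a state in a standard Borel space, initially $x^\circ$. The state may record his experience, his performances and the posterior distribution of his ability.

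The employer chooses *terms* $a$, such as pay or training, from a compact metric space $A$. A period of work costs her $c(x,a)$ and gives the worker utility $u(x,a)\ge0$. Both functions are bounded, Borel in $x$ and continuous in $a$. The next state is drawn from a Borel kernel $P(x,a,\cdot)$, and $P(x,a,B)$ is continuous in $a$ for every Borel set $B$. An idle worker receives zero and keeps his state.

Outside offers in state $y$ have a density $f(y,\omega)$ that is Borel in $y$, continuous in $\omega$, and zero outside a fixed bounded interval. Define
$$p(y,w)=\int_{-\infty}^w f(y,\omega)\,d\omega,\qquad g(y,w)=\int\max\{w,\omega\}f(y,\omega)\,d\omega. \tag{1}$$
Note that $\partial g/\partial w=p$.

An *incumbent* is a worker who was employed in the preceding period. Period $t=0,1,\dots$ has four steps.

1. The incumbents independently draw their new states. Each state is seen by the worker and the employer.
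2. The employer sends each worker a private message.
3. Each incumbent privately and independently draws an offer $\omega$. He either stays, or receives $\omega$ and quits for good.
4. The employer selects $D$ workers who have not quit, and their terms.

Besides task costs, she pays $c_q\ge0$ for each quit, $c_f\ge0$ for each incumbent who stays but is not selected, and $c_h\ge0$ for each selected non-incumbent. She discounts by $\gamma\in(0,1)$, and workers discount by $\delta\in(0,1)$.

The employer commits to a Borel policy, which may randomize and may use everything she has observed. A worker observes the date and his own history. A *plan* is a policy together with a Nash equilibrium among the workers. It is *optimal* if it minimizes her expected discounted cost among all plans. It has *no recall* if, almost surely, each worker's periods of employment are consecutive.

**Lemma 1.** *In any plan, incumbent $i$ almost surely quits in period $t$ exactly when his offer exceeds his value of staying, $W_{i,t}$. This value is nonnegative, uniformly bounded, and does not depend on the offers he has drawn.*

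All proofs are in the Appendix. The quitting probability is thus $1-p(x_{i,t},W_{i,t})$, which depends on the policy's future treatment of the worker.

*Exogenous quitting.* The ACG model is a special case. Let $A$ be a single point and $x$ the performance record. Let $c(x)$, $P(x,\cdot)$ and $q(x)$ be the expected cost, predictive law and quitting probability, given the record and no earlier quit. Take $u\equiv0$ and $\delta=\gamma$. Let the offer lie in $[1,1/\delta]$ with probability $q(x)$, and be negative otherwise. Then $0\le W_{i,t}\le1$, so the quitting probability is $q(x)$ under every policy.

## 4. Structure of the Optimal Policy

Write $k=c_h+c_f$, $b=c_q-c_f$ and $\rho=\delta/\gamma$. The condition that governs our results is
$$\delta=\gamma,\qquad\text{or}\qquad \delta<\gamma\ \text{ and }\ c_f\le c_q. \tag{2}$$
Let $I=\mathbb R$ in the first case and $I=[0,\infty)$ in the second.

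A *contract* $\kappa$ from state $x$ is a rule for a single worker who works in period $0$ in state $x$. It specifies his terms, his messages and his permanent termination. He responds optimally and works for $\Lambda\ge1$ periods. Let $W(\kappa)$ be his expected payoff, and let $C(\kappa)$ be the employer's expected discounted task and separation cost. Set $e=1$ for an incumbent and $e=0$ otherwise. For a weight $\mu$, define the index
$$M(x,\mu,e)=\inf_\kappa\frac{C(\kappa)-\mu W(\kappa)+c_h(1-e)-c_fe}{1-\mathbb E\gamma^\Lambda},\qquad m_0=M(x^\circ,0,0). \tag{3}$$
With exogenous quitting and $\mu=0$, this is the retirement index of ACG, with the firing cost credited only to incumbents.

The *surplus* of a contract is $S(\kappa)=c_f+m_0-C(\kappa)-m_0\mathbb E\gamma^\Lambda$. It is the saving relative to replacing the worker at once. Put
$$H(x,\mu)=\sup_\kappa\{S(\kappa)+\mu W(\kappa)\},\qquad J(y,w)=\inf_{\mu\in I}\{H(y,\mu)^+-\mu w\}. \tag{4}$$
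Here $J(y,w)$ is the dual expression for the best surplus compatible with promising the worker $w$ (at least $w$, if $\delta<\gamma$). Call $w\ge0$ *feasible* at $y$ if $J(y,w)>-\infty$. Finally, let $r(x,a)=(1-\gamma)(m_0+c_f)-c(x,a)$.

**Lemma 2.** *Assume (2). In every plan, the values of staying are almost surely feasible. For $\mu\in I$, the supremum in (4) is attained, and*
$$H(x,\mu)=\max_{a}\Big\{r(x,a)+\mu u(x,a)+\gamma\int Q(y,\mu)P(x,a,dy)\Big\}, \tag{5}$$
*where*
$$Q(y,\mu)=\max_{w\text{ feasible}}\big\{p(y,w)\,[J(y,w)+b]-b+\rho\mu\, g(y,w)\big\}. \tag{6}$$

Given a plan, assign each worker the weight $\mu_{i,0}=0$. If he is idle in period $t$, let $\mu_{i,t+1}=\rho\mu_{i,t}$. If he works in period $t$ and then stays, let
$$\mu_{i,t+1}=\rho\mu_{i,t}+\frac{f(y,w)}{p(y,w)}\,[J(y,w)+b],\qquad (y,w)=(x_{i,t+1},W_{i,t+1}). \tag{7}$$
The added term is the sensitivity of retention to the promise, times the employer's gain from avoiding a quit. A worker's *index* is (3) at his current state, weight and incumbency status. Untried workers have index $m_0$.

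**Theorem 1.** *Assume (2).*

*(i) The minimal cost is $Dm_0$. It is attained by offering one fixed contract to successive untried workers in each position. Equilibrium play under this policy is almost surely unique.*

*(ii) A plan is optimal if and only if, almost surely, in every period $t$:*

- *(a) the employed workers have the $D$ smallest indices among workers who have not quit;*
- *(b) the terms of each employed worker $i$ attain the maximum in (5) at $(x_{i,t},\mu_{i,t})$;*
- *(c) his next value of staying, $W_{i,t+1}$, attains the maximum in (6) at $(x_{i,t+1},\mu_{i,t})$.*

Rule (c) restricts how ties in (a) are broken, and the contract we construct may randomize at ties.

**Corollary 1 (No recall).** *Assume (2). If $c_h+c_f>0$, every optimal plan has no recall.*

**Corollary 2.** *With exogenous quitting, all weights are zero, and a plan is optimal if and only if (a) holds.*

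The weight cannot be dropped in general. In the Gaussian learning model, it shifts the stopping boundary.

**Proposition 1.** *Assume (2).*

*(i) There is an instance, and a state in it, such that every optimal plan always dismisses a worker who reaches that state by one route, but sometimes employs a worker who reaches it by another route of equal length.*

*(ii) Let $x=(\xi,n)$, where $n$ is experience and the posterior mean $\xi$ has independent normal increments with variances depending only on $n$. Suppose $c$ is strictly increasing in $\xi$, and $u$ and $f$ do not depend on $\xi$. There is a boundary $\mathfrak b(n,\mu)\in[-\infty,\infty]$, nondecreasing in $\mu\in I$, such that optimal plans retain a staying incumbent if $\xi<\mathfrak b(n,\mu)$ and dismiss him if $\xi>\mathfrak b(n,\mu)$.*

Condition (2) cannot be weakened.

**Theorem 2.** *Fix $D$ and any $\gamma,\delta,c_h,c_f,c_q$ that violate (2). There is an instance with four states and no choice of terms in which some plan costs strictly less than the infimum over no-recall plans.*

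The two failures have different causes. If $\delta>\gamma$, the employer gains by postponing work that she has promised but does not want. If $\delta<\gamma$ and $c_f>c_q$, the prospect of a suspension is a cheap way to induce a quit and save the firing cost.

## 5. Extension: Private Information and Hidden Actions

Now let each worker have a hidden state, drawn independently from a common law. Each period of employment is a *round* with a fixed finite number of stages. In a stage, the employer chooses a control and a message, and the worker chooses an action. A fixed kernel, depending on his hidden state, the control and the action, then draws a new hidden state and a signal for each party.

All spaces are standard Borel. The cost and utility of a round are bounded Borel functions, of either sign, of its states, controls, actions and signals. At the end of the round the employer observes whether the worker has quit. Idle workers take no actions, receive zero and keep their states. Turnover costs are as before.

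This *general model* covers private ability, persistent offers, effort, reports and counteroffers. It contains Section 3, once steps 1–3 are attached to the preceding round. A contract now includes a best response of the worker, and $m_0$ is defined by (3).

**Theorem 3.** *Consider the general model.*

*(i) If $\delta=\gamma$, every plan costs at least as much as some plan that offers one fixed contract to successive untried workers in each position. The infimal cost is $Dm_0$.*

*(ii) If $\delta\ne\gamma$, then for all $D,c_h,c_f,c_q$ there is an instance in which some plan costs strictly less than the infimum over no-recall plans.*

Part (i) combines two familiar ideas. Independent coworkers can be replaced by a lottery, as in Green and Stokey (1983), and discounting can be read as random termination.

## 6. Conclusions

The index solution of the hiring and retention problem survives strategic quitting, at the price of one additional number per worker. Its no-recall property is guaranteed exactly under (2), and in the general model exactly when $\delta=\gamma$.

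Our results use commitment, an infinite pool, and the ACG assumption that idle workers do not change. For the general model we claim neither an index for incumbents nor attainment of the infimum.

## Appendix. Mathematical Results

We prove the results in the order stated, and introduce auxiliary lemmas as they are needed.

**Proof of Lemma 1.** Fix a worker and drop his subscript. Generate his offers from independent uniform variables that are independent of all other randomness. In the *reference run*, he never quits and everyone else follows the plan. This run does not depend on those uniforms, and it agrees with the actual run until he quits.

In the reference run, let $e_t$ indicate employment, with $e_{-1}=0$. Let $\mathcal G_t$ be his information after step 2 of period $t$, offers excluded. Let $\mathcal F_t$ add $e_t$ and his terms $a_t$. Consider
$$W_t=\mathbb E[\hat W_t\mid\mathcal G_t],\qquad \hat W_t=\mathbb E\big[e_t\{u(x_t,a_t)+\delta g(x_{t+1},W_{t+1})\}+(1-e_t)\delta W_{t+1}\mid\mathcal F_t\big]. \tag{8}$$
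Since $g$ is 1-Lipschitz in $w$, this is a $\delta$-contraction on uniformly bounded adapted sequences. Its unique solution is nonnegative, because $u\ge0$ and $g(y,w)\ge w$.

By telescoping, any strategy earns $\mathbb EW_0$ less the expected discounted sum of $|\omega_t-W_t|$ over the dates on which it chooses the smaller of $\omega_t$ and $W_t$. Ties have probability zero, so the stated rule is the almost surely unique best response. ∎

**Accounting for surplus.** Let $k_t=k(1-e_{t-1})$. Let $p_t=p(x_t,W_t)$ if $e_{t-1}=1$, and $p_t=1$ otherwise. Given the reference run, the worker has not quit by the end of period $t$ with probability $\prod_{j\le t}p_j$. Hence an $\mathcal F_t$-measurable property holds almost surely for a worker who has not quit if and only if it holds almost surely on $\mathcal A_t=\{\prod_{j\le t}p_j>0\}$.

Let $S_t$ be the unique bounded solution of
$$S_t=\mathbb E[\hat S_t\mid\mathcal G_t],\qquad \hat S_t=\mathbb E\big[e_t\{r(x_t,a_t)-k_t+\gamma[p_{t+1}(S_{t+1}+b)-b]\}+(1-e_t)\gamma S_{t+1}\mid\mathcal F_t\big]. \tag{9}$$
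Then $\mathbb ES_0$ is the expected discounted total of $r$ per period worked, $-k$ per spell started, and $-b$ per quit.

Each separation costs $c_f$, plus $b$ if it is a quit. On every actual path, a worker's discounted number of separations equals his discounted number of starts, less $1-\gamma$ times his discounted working time. The discounted working times of all workers sum to $D/(1-\gamma)$. All sums converge absolutely, so
$$Dm_0-\text{cost of the plan}=\sum_i\mathbb ES_{i,0}. \tag{10}$$
This identity also holds with any number $m$ in place of $m_0$, provided $r$ is changed accordingly.

The same constructions apply to a contract, with $e_{-1}=e_0=1$, and give $(\mathbb ES_0,\mathbb EW_0)=(S(\kappa),W(\kappa))$. Moreover, $S(\kappa)+\mu W(\kappa)-k(1-e)$ equals $1-\mathbb E\gamma^\Lambda\in[1-\gamma,1]$ times the excess of $m_0$ over the ratio in (3). Therefore
$$\operatorname{sign}\big(H(x,\mu)-k(1-e)\big)=\operatorname{sign}\big(m_0-M(x,\mu,e)\big),\qquad H(x^\circ,0)=k. \tag{11}$$

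Finally, let $\tau=\inf\{j\ge t:e_j=1\}$. When $\tau$ is finite, $x_\tau=x_t$ and $k_\tau\ge k_t$. Iterating (8) and (9) through idle periods gives
$$S_t+\mu W_t=\mathbb E\big[\gamma^{\tau-t}(\hat S_\tau+\rho^{\tau-t}\mu\hat W_\tau)\mathbf 1\{\tau<\infty\}\mid\mathcal G_t\big]. \tag{12}$$

**Preparation for Lemma 2.** Assume (2). Define
$$\Phi_y(s,w)=\big(\gamma[p(y,w)(s+b)-b],\ \delta g(y,w)\big),$$
$$\psi_y(s,w;\mu)=p(y,w)(s+b)-b+\rho\mu g(y,w),$$
so that $(1,\mu)\cdot\Phi_y=\gamma\psi_y$. For a compact convex set $K\subset\mathbb R\times[0,\infty)$, let
$$\varphi(K,\mu)=\max_{(s,w)\in K}(s+\mu w),\qquad K^I=\{(s,w):w\ge0,\ s+\mu w\le\varphi(K,\mu)\ \ \forall\mu\in I\}.$$
By separation, a point with $w\ge0$ lies in $K^I$ exactly when some $(s',w')\in K$ has $s\le s'$ and either $w=w'$ (if $I=\mathbb R$) or $w\le w'$ (if $I=[0,\infty)$). Compactness of $K$ lets us perturb a strictly separating vector so that its first coordinate is positive.

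**Lemma 3.** *Let $0\in K$ and $\mu\in I$.*

*(i) The function $\psi_y(\cdot\,;\mu)$ has the same maximum on $K^I$ as on $K$.*

*(ii) Suppose $(s,w)$ maximizes it on $K^I$ and $p(y,w)>0$. Then $\mu'=\rho\mu+(s+b)f(y,w)/p(y,w)$ lies in $I$, and $s+\mu'w=\varphi(K,\mu')$.*

*Proof.* (i) The function $\psi_y$ is nondecreasing in $s$, which settles the case $I=\mathbb R$. Otherwise $b\ge0$ and $\mu\ge0$. Let $(s,w)\le(s',w')\in K$ with $w\ge0$.

If $s\ge0$, then $\psi_y(s,w;\mu)\le\psi_y(s',w';\mu)$, since $p$ and $g$ are nondecreasing. If $s<0$, put $\theta=w/w'$, with $\theta=1$ when $w'=0$. The point $\theta(s',w')\in K$ has second coordinate $w$ and first coordinate $\theta s'\ge\theta s\ge s$, so it is at least as good.

(ii) The gradient of $\psi_y$ at $(s,w)$ is $p(y,w)(1,\mu')$. Since $K^I$ is convex, $(s,w)$ maximizes the linear form $(1,\mu')$ on $K^I$. In particular, $s+\mu'w\ge0$.

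Suppose $I=[0,\infty)$. If $s+b\ge0$, then $\mu'\ge0$ by its definition. If $s+b<0$, then $s<0$, and $s+\mu'w\ge0$ forces $\mu'>0$. Thus $\mu'\in I$ in all cases, and the maximum of the linear form on $K^I$ is $\varphi(K,\mu')$. ∎

We use the measurable maximum theorem (Aliprantis and Border 2006, Theorem 18.19). It concerns an objective that is measurable in a parameter and continuous in a choice variable, maximized over a measurable correspondence with nonempty compact values in a separable metric space. It states that the value and the set of maximizers are measurable, and that a measurable maximizer exists. Applying it twice gives measurable lexicographic maximizers. We also use that a correspondence of nonempty compact convex sets in $\mathbb R^2$ is measurable when its support function is.

Let $\mathcal K_0(x)=[-R,R]\times[0,R]$. Given $\mathcal K_n$, let $\mathcal E_n(x)$ be the compact convex set whose support function at $v\in\mathbb R^2$ is
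$$\max_a\Big\{v\cdot\big(r(x,a),u(x,a)\big)+\int\max_{z\in\mathcal K_n(y)}v\cdot\Phi_y(z)\,P(x,a,dy)\Big\}. \tag{13}$$
This expression is sublinear in $v$ and Borel in $x$. Put $\mathcal K_{n+1}(x)=\operatorname{conv}(\{0\}\cup\mathcal E_n(x))$.

The primitives are bounded and $\gamma,\delta<1$. So for large $R$ we have $\mathcal K_1\subset\mathcal K_0$, and $\mathcal K_0$ contains every $(S_t,W_t)$. By monotonicity, both sequences decrease, to limits $\mathcal K$ and $\mathcal E$.

Maxima of a continuous function over decreasing compact sets converge to its maximum over the intersection. Maxima of decreasing continuous functions on $A$ converge to the maximum of the limit. With bounded convergence, these facts show that (13), with $\mathcal K$ in place of $\mathcal K_n$, is the support function of $\mathcal E(x)$. They also give $\mathcal K(x)=\operatorname{conv}(\{0\}\cup\mathcal E(x))$.

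The next lemma bounds what the employer can obtain from a worker, even with suspensions and with information about his coworkers.

**Lemma 4.** *In every plan or contract, almost surely, for all $t$ and all $\mu\in I$,*
$$\hat S_t+\mu\hat W_t\le\varphi(\mathcal E(x_t),\mu)-k_t\ \text{ on }\{e_t=1\},\qquad S_t+\mu W_t\le\big(\varphi(\mathcal E(x_t),\mu)-k_t\big)^+.$$

*Proof.* We show by induction on $n$ that $(S_t,W_t)\in\mathcal K_n(x_t)^I$ almost surely, for all $t$. By continuity, it suffices to check rational $\mu$. The claim holds for $n=0$.

Suppose it holds for $n$. On $\{e_t=1\}$, the state $x_{t+1}$ has conditional law $P(x_t,a_t,\cdot)$ given $\mathcal F_t$. Lemma 3(i) therefore gives
$$\hat S_t+k_t+\mu\hat W_t=r+\mu u+\gamma\,\mathbb E[\psi_{x_{t+1}}(S_{t+1},W_{t+1};\mu)\mid\mathcal F_t]\le\varphi(\mathcal E_n(x_t),\mu).$$
Under (2), $\rho^j\mu\le\mu$ for all $\mu\in I$ and $j\ge0$. Since $\hat W_\tau\ge0$, identity (12) yields
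$$S_t+\mu W_t\le\big(\varphi(\mathcal E_n(x_t),\mu)-k_t\big)^+\le\varphi(\mathcal K_{n+1}(x_t),\mu).$$
This completes the induction. Now let $n\to\infty$ in the two displays. ∎

For $\epsilon=\pm1$, let $z^\epsilon(x,\mu)$ be the point of $\mathcal E(x)$ that maximizes $(s+\mu w,\ \epsilon w)$ lexicographically.

**Lemma 5.** *For every $x$, $\mu\in I$ and $\epsilon$, some contract from $x$ has $(S(\kappa),W(\kappa))=z^\epsilon(x,\mu)$.*

*Proof.* Choose a Borel $\zeta(y,\mu,\epsilon)\in\mathcal K(y)$ that maximizes $(\psi_y(s,w;\mu),\ \epsilon g(y,w))$ lexicographically. If $p(y,w)=0$ at that point, replace it by $0$, which has the same image under $\Phi_y$. Put
$$V(a)=\big(r(x,a),u(x,a)\big)+\int\Phi_y(\zeta(y,\mu,\epsilon))\,P(x,a,dy).$$
This is continuous in $a$.

Let $\mathcal E^a(x)$ be the compact convex set whose support function is the expression in braces in (13), with $\mathcal K$ in place of $\mathcal K_n$. The lexicographic maximum of a compact set is determined by its support function at $(1,\mu)$ and the one-sided derivative of that function in direction $(0,\epsilon)$. Dominated convergence passes this derivative under the integral. Hence $V(a)$ is the lexicographic maximum of $\mathcal E^a(x)$.

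The union $\bigcup_a\mathcal E^a(x)$ is compact, because the support functions are continuous in $a$. Its convex hull is $\mathcal E(x)$. A Borel lexicographic maximizer $a(x,\mu,\epsilon)$ of $V$ therefore satisfies
$$V(a(x,\mu,\epsilon))=z^\epsilon(x,\mu). \tag{14}$$

If $p>0$ at $\zeta$, Lemma 3 shows that $\zeta$ maximizes the form $(1,\mu')$ on $\mathcal K(y)=\operatorname{conv}(\{0\}\cup\mathcal E(y))$, with $\mu'\in I$. Hence $\zeta$ is a convex combination of $0$, $z^+(y,\mu')$ and $z^-(y,\mu')$. Choose Borel coefficients for this combination.

The contract runs as follows. In *mode* $(x,\mu,\epsilon)$, the employer uses the terms $a(x,\mu,\epsilon)$. In the next period she observes $y$ and tells the worker that mode. If he stays, she uses the three coefficients as probabilities, and either terminates him or continues in mode $(y,\mu',\pm1)$. If $p=0$ at $\zeta$, she terminates him.

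Take $\zeta$ as the candidate for $(S_t,W_t)$ when the worker is an incumbent at $t\ge1$. Take $0$ after termination, and $z^\epsilon(x,\mu)$ at $t=0$. By (14) and the choice of probabilities, these bounded adapted candidates solve (8) and (9). Uniqueness, first for (8) and then for (9), shows that they are the true values. ∎

**Proof of Lemma 2.** Lemmas 4 and 5 give $H(x,\mu)=\varphi(\mathcal E(x),\mu)$ for $\mu\in I$, and show that the supremum is attained. Thus $H(y,\mu)^+=\varphi(\mathcal K(y),\mu)$, and
$$\mathcal K(y)^I=\{(s,w):w\text{ feasible},\ s\le J(y,w)\}.$$
In particular, $|J|\le R$ at feasible promises. By Lemma 4, $W_t$ is feasible and $S_t\le J(x_t,W_t)$.

Since $\psi_y$ is nondecreasing in $s$, (6) is its maximum over $\mathcal K(y)^I$. By Lemma 3(i), this equals its maximum over $\mathcal K(y)$. Equation (5) is now the limit of (13) at $v=(1,\mu)$. ∎

**Proof of Theorem 1.** (i) Lemma 4 and (11) give $S_{i,0}\le(H(x^\circ,0)-k)^+=0$. By (10), every plan costs at least $Dm_0$.

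Split the pool into $D$ infinite queues, one per position. Offer each successive worker the contract of Lemma 5 for $(x^\circ,0,+1)$. His hiring date does not depend on his strategy, and his later treatment does not depend on other workers. The responses of Lemma 1 thus form the almost surely unique equilibrium. Each hire has expected surplus $H(x^\circ,0)-k=0$, so the cost is $Dm_0$.

(ii) Fix a worker. On the event $\{\mu_t\in I\}$, set
$$h_t=(H(x_t,\mu_t)-k_t)^+,\qquad \Delta_t=h_t-S_t-\mu_tW_t,\qquad \hat\Delta_t=h_t-\hat S_t-\mu_t\hat W_t.$$
Then $\Delta_t=\mathbb E[\hat\Delta_t\mid\mathcal G_t]$, and $\Delta_t\ge0$ by Lemma 4. Also $\Delta_0=-S_0$. By (10), the plan is optimal exactly when $\Delta_0=0$ almost surely for every worker. We now split $\hat\Delta_t$ into nonnegative terms.

*Idle periods.* On $\{e_t=0\}$ we have $\mu_{t+1}\in I$, $\mu_{t+1}\le\mu_t$ and $k_{t+1}\ge k_t$. Since $H$ is nondecreasing in $\mu$, it follows that $h_{t+1}\le h_t$. Moreover,
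$$\hat\Delta_t=(h_t-\gamma h_{t+1})+\gamma\,\mathbb E[\Delta_{t+1}\mid\mathcal F_t]. \tag{15}$$
The first term vanishes exactly when $h_t=0$. By (11), this means that the index is at least $m_0$.

*Working periods.* On $\{e_t=1\}$, write $y=x_{t+1}$, $w=W_{t+1}$ and $J=J(y,w)$. Then
$$\begin{aligned}\hat\Delta_t={}&(k_t-H(x_t,\mu_t))^+\\&+\Big[H(x_t,\mu_t)-r(x_t,a_t)-\mu_tu(x_t,a_t)-\gamma\int Q(y',\mu_t)P(x_t,a_t,dy')\Big]\\&+\gamma\,\mathbb E\big[Q(y,\mu_t)-\psi_y(J,w;\mu_t)\mid\mathcal F_t\big]\\&+\gamma\,\mathbb E\big[p_{t+1}(J-S_{t+1})\mid\mathcal F_t\big].\end{aligned} \tag{16}$$
All four terms, and both quantities inside the expectations, are nonnegative. The first three terms vanish, respectively, exactly when the index is at most $m_0$, when (b) holds, and when (c) holds. If (c) holds and $p_{t+1}>0$, then Lemma 3(ii) and (7) give
$$\mu_{t+1}\in I,\qquad J-S_{t+1}=H(y,\mu_{t+1})^+-\mu_{t+1}w-S_{t+1}=\Delta_{t+1}. \tag{17}$$

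*Necessity.* Suppose $\mu_t\in I$ and $\Delta_t=0$ almost surely on $\mathcal A_t$. In an optimal plan this is true at $t=0$. Then $\hat\Delta_t=0$ there, so every term in (15) or (16) vanishes. This proves (b) and (c) at time $t$. It also shows that employed workers have index at most $m_0$ and other available workers have index at least $m_0$, which implies (a). The last terms of (15) and (16), together with (17), give the hypothesis at $t+1$.

*Sufficiency.* Assume (a)–(c). By (17) and induction, $\mu_t\in I$ on $\mathcal A_t$. Some untried worker is always left idle, so by (a) all employed workers have index at most $m_0$.

Suppose all available non-incumbents have index at least $m_0$, as is true at $t=0$. Then at most $D$ workers have index below $m_0$, and (a) requires all of them to be employed. Every idle worker thus has $h_t=0$, and hence $h_{t+1}=0$. So the supposition holds at every date.

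It follows from (12) that, on $\mathcal A_t$,
$$\Delta_t=\mathbb E[\gamma^{\tau-t}\hat\Delta_\tau\mathbf 1\{\tau<\infty\}\mid\mathcal G_t].$$
On $\mathcal A_t\cap\{e_t=1\}$, (16) and (17) give
$$\hat\Delta_t=\gamma\,\mathbb E[p_{t+1}\Delta_{t+1}\mid\mathcal F_t]\le2R, \tag{18}$$
where the product is read as zero when $p_{t+1}=0$.

Let $d\in[0,2R]$ be the least almost sure bound for $\hat\Delta_t$ on these events, over all $t$. The first display gives $\Delta_t\le d$ on $\mathcal A_t$, and then (18) gives $d\le\gamma d$. Thus $d=0$ and $\Delta_0=0$. ∎

**Proof of Corollary 1.** When an optimal plan dismisses an incumbent, $h_t=0$ and $k_t=0$, so $H(x_t,\mu_t)\le0$. While he is idle, his state is fixed and his weight does not increase, so $H\le0<k$. By (11), his index stays strictly above $m_0$, and he is not employed again. ∎

**Proof of Corollary 2.** Here $f$ vanishes on $[0,1]$, which contains all values of staying and all feasible promises. So the weights are zero and $p(y,w)=1-q(y)$. Consequently,
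$$Q(y,0)-\psi_y(S_{t+1},W_{t+1};0)=p_{t+1}\big(H(y,0)^+-S_{t+1}\big)=p_{t+1}\Delta_{t+1}.$$
Thus (18) holds without assuming (c). Rule (b) is vacuous, so the sufficiency proof needs only (a). Necessity follows from Theorem 1. ∎

**Proof of Proposition 1.** (i) From $x^\circ$ the worker moves to $y$ or $y'$, with equal probabilities. From either he moves to $z$, and then to an absorbing state $\partial$. Let $c(y)=c(y')=-B$ with $B>1+|b|$, and let $c(z)=1$ and $c(\partial)=0$. Choose $c(x^\circ)$ so that $m_0=-c_f$, which makes $r=-c$. Let $u=1$ at $z$ and $u=0$ elsewhere. Offers lie in $[\delta/2,\delta]$ at $y$ and are negative elsewhere.

A worker who passes through $y'$ keeps weight zero. Since $H(z,0)=-1$, he is dismissed at $z$. At $y$, we have $J(y,\delta)+b\ge B-\gamma+b>0$ and $p(y,\delta)=1$. Rule (c) therefore requires a promise above $\delta/2$ that is accepted with positive probability. Such a promise can be kept only by sometimes employing the worker at $z$.

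(ii) Take a contract attaining $H((\xi,n),\mu)$. Run it from $\xi'<\xi$ as the same function of the increments. The worker's incentives, payoff and tenure are unchanged, and the cost is strictly lower. So $H$ is strictly decreasing in $\xi$. It is also nondecreasing in $\mu$. Take $\mathfrak b(n,\mu)=\sup\{\xi:H((\xi,n),\mu)>0\}$, and apply (11) and the necessity proof of Theorem 1. ∎

**Proof of Theorem 2.** Use (10) with $m=-c_f$, so that $r=-c$. It suffices to make the total surplus nonpositive for every no-recall plan and positive for one plan. Adding a constant to $c$ makes all costs positive without affecting this comparison.

The states are $x^\circ,y,z,\partial$. From $x^\circ$ the worker moves to $y$ with probability $\eta_0$, and from $y$ to $z$ with probability $\eta_1$. All other moves lead to $\partial$, where $r=0$. Utility is zero except at $z$, and offers are negative except at $y$. The parameter $B$ below is large.

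For a worker who reaches $y$, let $(S,W)$ be his values in (8) and (9), and put $v=p(y,W)(S+b)-b$. In each case we find $\bar v$ such that $v\le\bar v$ in every no-recall plan. We then set $r(x^\circ)=k-\gamma\eta_0\bar v$, so that each worker in such a plan has nonpositive expected surplus. This value of $r(x^\circ)$ stays bounded as $B\to\infty$.

The competing plan runs independent cycles in each position. An untried worker is kept until he quits or reaches $\partial$. The exception is that on reaching $z$ he is suspended for one period and then recalled. An untried substitute, who is told that he will serve for one period only, fills the gap. The recall cost and the substitute's surplus are $O(1)$ as $B\to\infty$, and we include them in $S$. If the resulting $v$ exceeds $\bar v$, every cycle has positive expected surplus, as required.

*Case $\delta>\gamma$.* Choose $\theta\in(\gamma,\delta)$. Let $\eta_0=1/B$, $\eta_1=1$, $r(y)=B$, $r(z)=-B$ and $u(z)=1$. Offers at $y$ lie in $[\delta\theta,\delta^2]$.

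In a no-recall plan, let $\alpha$ be the conditional probability that a worker who stays at $y$ works at $z$. Then $W=\delta\alpha$ and $S\le B(1-\gamma\alpha)$. He stays with positive probability only if $\alpha>\theta$. So for large $B$ we may take $\bar v=(1-\gamma\theta)B$.

With suspension, $W=\delta^2$ and the worker stays. Hence $v=(1-\gamma^2)B-O(1)>\bar v$.

*Case $\delta<\gamma$ and $\beta:=c_f-c_q>0$.* Choose $\theta\in(\delta,\gamma)$. Let $\eta_0=1$, $\eta_1=\beta/B$, $r(y)=0$, $r(z)=B$ and $u(z)=1/\eta_1$. The offer at $y$ is negative with probability $1-\gamma$, and otherwise lies in $[\delta^2,\delta\theta]$.

In a no-recall plan, write the conditional probability of working at $z$ as $\alpha\eta_1$, with $\alpha\in[0,1]$. Then $W=\delta\alpha$, $S=\gamma\beta\alpha$, and
$$v=\beta\,[1-p(y,W)(1-\gamma\alpha)].$$
If $\alpha\ge\theta$, then $p=1$ and $1-\gamma\alpha\ge1-\gamma$. If $\alpha<\theta$, then $p\ge1-\gamma$ and $1-\gamma\alpha\ge1-\gamma\theta$. So we may take $\bar v=\beta[1-(1-\gamma)(1-\gamma\theta)]$.

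With suspension, $W=\delta^2$, $p=1-\gamma$ and $S=\gamma^2\beta-O(1/B)$. Therefore
$$v-\bar v=\beta\gamma(1-\gamma)(\gamma-\theta)-O(1/B)>0.\qquad∎$$

**Proof of Theorem 3.** (i) The pathwise accounting behind (10) remains valid. Fix a plan and take $m$ to be its cost divided by $D$, so that the workers' expected surpluses sum to zero. Some worker who is employed with positive probability then has nonnegative expected surplus.

Let $T_0<T_1<\cdots$ be the dates of his rounds, with $T_n=\infty$ if round $n$ never occurs. Put $Z=\mathbb E\gamma^{T_0}>0$. Let $U_n$ be his utility in round $n$, and let $R_n$ be that round's value of $r-\gamma b\,\mathbf 1\{\text{quit}\}$. Dropping the costs of recalls gives
$$\mathbb E\sum_n\gamma^{T_n}R_n\ge kZ. \tag{19}$$

We build a contract $\kappa$ for a single worker. The employer privately draws a history of the plan up to the start of round $0$, from its law reweighted by $\gamma^{T_0}/Z$. This history does not depend on the chosen worker's hidden state or strategy. She then runs the policy with the real worker in his role and simulates everyone else. At the start of round $n$ she tells him the simulated date $T_n$.

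If he has not quit after that round, she continues the simulation until $T_{n+1}$, which needs no input from him. She retains him for the next real period with probability $\gamma^{T_{n+1}-T_n-1}$, read as zero if $T_{n+1}=\infty$. Otherwise she terminates him.

His strategies under $\kappa$ are exactly his strategies under the original policy. Under any of them, a history reaching round $n$ has its probability multiplied by
$$\frac{\gamma^{T_0}}{Z}\prod_{j<n}\gamma^{T_{j+1}-T_j-1}=\frac{\gamma^{T_n-n}}{Z}.$$
Thus, for $Y=U$ and for $Y=R$,
$$\mathbb E_\kappa\sum_{n<\Lambda}\gamma^nY_n=Z^{-1}\,\mathbb E\sum_n\gamma^{T_n}Y_n.$$
Since $\delta=\gamma$, the payoff of every strategy is multiplied by the same constant. His equilibrium strategy therefore remains a best response. By (19), the contract has surplus at least $k$ at the value $m$.

Offering $\kappa$ to successive workers in each position is a plan, as in the proof of Theorem 1(i). Its total surplus is nonnegative, so it costs at most $Dm$. By renewal, repeating any contract costs $D(c_h+C(\kappa))/(1-\mathbb E\gamma^\Lambda)$. The infimum over all plans is therefore $Dm_0$.

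(ii) Theorem 2 covers $\delta>\gamma$. For $\delta<\gamma$, choose $\theta\in(\delta,\gamma)$ and use the four states above, with $\eta_0=1/B$, $\eta_1=1$ and no quitting.

At $y$, the worker secretly exerts effort or shirks. Shirking gives him utility $\delta(1-\theta)/2$. The task succeeds with probability $1/2$ under effort and never under shirking. The employer sees only the result, and $r$ equals $B$ after success and $-B$ after failure. Let $r(z)=B$ and $u(z)=1$. Let $v$ be the expected surplus from $y$ onward, given the worker's information and action.

Consider a no-recall plan. If the worker shirks or is dismissed at $y$, then $v\le0$. If he exerts effort, both results occur with positive probability, so neither is followed by a recall. Let $\alpha_1$ and $\alpha_0$ be his conditional probabilities of retention after success and failure. Effort is a best response only if $\alpha_1-\alpha_0\ge1-\theta$, which forces $\alpha_0\le\theta$. So we may take $\bar v=\gamma B(1+\theta)/2$.

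Now employ him at $z$ immediately after a success, and after a one-period suspension following a failure. Effort beats shirking by $\delta(\theta-\delta)/2>0$. Hence $v=\gamma B(1+\gamma)/2-O(1)>\bar v$ for large $B$. Setting $r(x^\circ)=k-\gamma\eta_0\bar v$ and repeating cycles as in Theorem 2 completes the proof. ∎
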